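\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}

\title{A Sharp Monopoly Threshold for Repeated Data Acquisition Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two forward-looking firms whose market shares depend on the relative errors of their machine learning models. Data arrives over time. A fraction $\theta$ of it is auctioned, and the rest comes from the firms' own customers. We show that the long-run market structure is decided by one number: the product $b$ of the learning rate and the consumers' sensitivity to errors. If $b>1$, the leader wins every auction and the market tips to monopoly. If $b<1$, then after a bounded number of rounds the laggard wins every auction and the market splits evenly. The threshold depends neither on $\theta$ nor on the firms' patience. We also determine who profits from the data. With patient firms and $b\le1$, the seller receives a fraction $\theta b/(1-(1-\theta)b)$ of industry revenue. This rises to one at $b=1$, and for $b>1$ the seller's share collapses to a quantity exponentially small in the initial data gap. Finally, we identify the range of $b$ in which the long-run outcome is suboptimal for consumers.
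\end{abstract}

\section{Introduction}

A firm that sells predictions can improve its product by buying data or by learning from its customers. A better product attracts more customers, who supply more data, so each purchase keeps affecting the market long after it is made. Does this process end in monopoly? Who captures the value of the data, and how do consumers fare?

Dong, Elzayn, Jabbari, Kearns and Schutzman~\cite{dong} introduced \emph{data acquisition games} to study such questions. In their model a firm with $x$ data points has error $x^{-r}$, and consumers respond to relative errors with an exponent $a$. Market shares are then proportional to $x^b$, where $b=ar$. They analyze a single sale at a fixed price and conclude that, for every $b$, the leader's expected market share does not increase in equilibrium. They leave open the repeated game with customer feedback, as well as the use of auctions to price the data.

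We analyze the game that has both features. In each round one unit of data arrives. With probability $\theta>0$ it is auctioned. Otherwise it is generated by a customer, who picks a firm according to the current market shares. When the firms bid, they account for the effect of the unit on all future customers and all future auctions.

In Section~\ref{sec:char} we show that the equilibrium has a sharp threshold at $b=1$. Above it the leader outbids the laggard. Below it, once the total stock of data exceeds a constant, the laggard outbids the leader. This holds for every discount factor and every horizon. Consequently the market tends to monopoly when $b>1$ and to an even split when $b<1$ (Section~\ref{sec:share}). A single sale cannot reveal this distinction: market shares sum to one, so the two firms would submit the same bid. In the repeated game, each unit goes to the firm whose victory makes \emph{future data cheaper}.

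The harder half of the result is the case $b<1$. The natural induction requires the leader's value function to be convex, but catching up by the laggard forces that function to be concave at a tie. Random customers then spread this concavity to other states. We show, using an exact inequality for lattice paths, that in a large market the concavity never reverses the order of the bids.

In Section~\ref{sec:price} we compute the seller's share of industry revenue and find that it is discontinuous at the threshold. In Section~\ref{sec:welfare} we show that consumers' long-run error is optimal when $b<r$ or $b>1$, and is too large by a factor of exactly $2^r$ when $r<b<1$. Section~\ref{sec:ext} extends the tipping result to any number of firms when all data is purchased.

\subsection{Related Work}

The closest work is that of Dong et al.~\cite{dong}, from which we take the model of market share and the measure of consumer welfare. Later work on selling data to competing buyers~\cite{agarwal,hossain} studies mechanisms and welfare in the presence of externalities. Aridor et al.~\cite{aridor} study feedback between competing bandit algorithms, without a market for data.

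Whether leads grow or shrink is an old question in industrial organization~\cite{vickers,krishna}. Budd, Harris and Vickers~\cite{bhv} use asymptotic expansions and simulations to show that a duopoly tends to move toward states with higher joint profits or lower joint costs. The force behind our results is an instance of their joint-cost effect. Cabral and Riordan~\cite{cabral} give sufficient conditions for increasing dominance under learning by doing. For data-driven markets, Pr\"ufer and Schottm\"uller~\cite{prufer} obtain tipping in a model of quality investment, and Hagiu and Wright~\cite{hagiu} study price competition between firms that learn from customers. Halaburda, Markovich and Yehezkel~\cite{halaburda} show that the value of data decides whether an incumbent holds off an entrant of higher quality. Our contribution relative to this literature is an exact threshold, valid at every discount factor, for a market that combines strategic data purchases with stochastic feedback, together with the resulting prices.

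When $\theta=0$ the firms make no decisions and our process is a nonlinear P\'olya urn, for which the threshold $b=1$ is classical~\cite{davis,drinea}. Urn theory does not say who wins an auction. When $\theta>1/2$, either firm could obtain most of the data by buying it, whatever the value of $b$. Our solution concepts are the usual ones for sequential auctions with complete information~\cite{gale,ahunbay,paesleme}.

\section{Framework}

We first record the shape of the market share function and then define the game.

\subsection{Error-Based Market Share}

Following~\cite{dong}, fix a learning rate $r\in(0,1]$ and a competition exponent $a>0$, and let $b=ar$. A firm with $x$ units of data whose rival has $y$ units has market share $x^b/(x^b+y^b)$. We describe this state by the total $n=x+y$ and the firm's \emph{lead} $z=x-y$, which lies in $Z_n=\{-n,-n+2,\dots,n\}$. The firm's share is
\[
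\mu_n(z)=f(z/n),\qquad f(\zeta)=\frac{(1+\zeta)^b}{(1+\zeta)^b+(1-\zeta)^b}.
\]
The function $f$ is strictly increasing, and $f(-\zeta)=1-f(\zeta)$. A firm with $z>0$ is the \emph{leader} and its rival is the \emph{laggard}. For $z\in Z_{n-2}$ define the odd function
\[
\kappa_n(z)=\mu_n(z+2)-2\mu_n(z)+\mu_n(z-2).
\]
Proofs not given in the text are in Appendix~\ref{sec:omitted}.

\begin{lemma}\label{lem:curv}
On $[0,1]$, $f$ is strictly concave if $b>1$, affine if $b=1$, and strictly convex if $b<1$. For $z\ge1$, $\kappa_n(z)$ has the sign of $1-b$ and $|\kappa_n(z)|\le Cz^3/n^3$, where $C$ depends only on $b$. For fixed $z$,
\[
\mu_n(z)=\frac12+\frac{bz}{2n}+O(n^{-3})\qquad\text{and}\qquad n^3\kappa_n(z)\to\sigma z,\quad\text{where }\sigma=4b(1-b^2).
\]
\end{lemma}

\subsection{The Structure of the Game}

The firms start with $m_1,m_2\ge1$ units. Let $m=m_1+m_2$. We index the rounds by the total amount of data, $n=m,\dots,N$. Each round $n>m$ opens with the arrival of unit $n$.
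\begin{itemize}
\item With probability $\theta\in(0,1]$, the unit is sold exclusively in a second-price auction. Equal bids are resolved by a fair coin.
\item With probability $1-\theta$, the unit comes from a customer. A firm with lead $z$ receives it, free of charge, with probability $\mu_{n-1}(z)$.
\end{itemize}
At the end of every round each firm earns its market share. Firms observe the history and maximize expected earnings less payments, discounted by $\delta\in(0,1]$. We write $z_n$ for the lead of Firm 1 at the end of round $n$.

The \emph{equilibrium} is the subgame perfect equilibrium in which, at every auction, each firm submits its weakly dominant bid given the continuation payoffs. It is unique, by backward induction. Let $u_n(z)$ be the payoff, from the earnings of round $n$ onward, of a firm whose lead after unit $n$ is $z$. A firm whose lead before unit $n$ is $z$ bids\footnote{We place no sign restriction on bids. They turn out to be positive in every round covered by Theorem~\ref{thm:eq}.}
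\[
d_n(z)=u_n(z+1)-u_n(z-1).
\]
For a function $u$ on $Z_{n+1}$, put $d(z)=u(z+1)-u(z-1)$ and define the feedback and auction operators
\[
F_nu(z)=u(z-1)+\mu_n(z)d(z),\qquad Au(z)=u(z-1)+\max\{d(z)-d(-z),0\}.
\]
Then $u_N=\mu_N$, and for $n<N$,
\begin{equation}\label{eq:bellman}
u_n=\mu_n+\delta\big((1-\theta)F_nu_{n+1}+\theta Au_{n+1}\big).
\end{equation}

For $\delta<1$ we also consider the \emph{infinite game}. By its equilibria we mean the pointwise limits of finite-horizon equilibria along sequences $N\to\infty$. Such limits exist. Indeed, in the rounds covered by Theorem~\ref{thm:eq} the bids are positive, so $0\le u_n\le1/(1-\delta)$, and the finitely many earlier values depend continuously on these. Every limit satisfies~\eqref{eq:bellman} and is therefore a Markov perfect equilibrium.

\section{Equilibria of the Game}

Along with $d$, we associate with a function $u$ the differences
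\[
q(z)=d(-z)-d(z),\qquad c(z)=d(z+1)-d(z-1).
\]
For $u=u_n$ we write $d_n,q_n$ (defined on $Z_{n-1}$) and $c_n$ (defined on $Z_{n-2}$). For another function $v$ we write $d^v,q^v,c^v$. When $z\ge1$, $q_n(z)$ is the laggard's bid minus the leader's bid, and $c_n(z)$ measures the convexity of the leader's value. Note that
\begin{equation}\label{eq:kink}
q(0)=0,\qquad c(0)=-q(1).
\end{equation}

The function $q$ has a useful interpretation. If $W(z)=u(z)+u(-z)$ is the firms' joint payoff, then $q(z)=W(z-1)-W(z+1)$. Total earnings are constant, so the auction selects the state in which the seller's future revenue is lower. The next lemma describes how these differences change over one round.

\begin{lemma}\label{lem:step}
Let $u$ be a function on $Z_{n+1}$ with differences $d,q,c$.
\begin{enumerate}
\item If $v=F_nu$, then
\begin{align*}
d^v(z)&=\mu_n(z+1)d(z+1)+(1-\mu_n(z-1))d(z-1),\\
q^v(z)&=\mu_n(z+1)q(z+1)+(1-\mu_n(z-1))q(z-1),\\
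c^v(z)&=\mu_n(z+2)c(z+1)+(1-\mu_n(z-2))c(z-1)+\kappa_n(z)d(z).
\end{align*}
\item If $v=Au$ and $q(z)\le0$ for all $z\ge0$, then $d^v(0)=d(1)$, and for $z\ge1$,
\[
d^v(-z)=d(-z-1),\qquad q^v(z)=q(z+1)-c(-z).
\]
\item If $v=Au$ and $q(z)\ge0$ for all $z\ge0$, then $d^v(0)=d(1)$, and for $z\ge1$,
\[
d^v(z)=d(z-1),\qquad q^v(z)=q(z-1)+c(z).
\]
\end{enumerate}
\end{lemma}

\subsection{Characterization of the Equilibrium}\label{sec:char}

The two bids for the last unit are always equal, since $q_N=0$. Our main theorem concerns the other units.

\begin{theorem}\label{thm:eq}
Fix $b>0$ and $\theta\in(0,1]$. For every $\delta\in(0,1]$ and every horizon $N$, the following hold in the auction for any unit $n<N$, at every state in which the firms are not tied.
\begin{enumerate}
\item When $b>1$, the leader strictly outbids the laggard.
\item When $b=1$, the two bids are equal.
\item When $b<1$, the laggard strictly outbids the leader, provided that $n\ge n_0$. The constant $n_0$ depends only on $b$ and $\theta$, and no restriction on $n$ is needed if $\theta=1$.
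\end{enumerate}
All bids in these rounds are positive. The same comparisons hold in every equilibrium of the infinite game.
\end{theorem}

\begin{proof}[Proof of parts 1 and 2]
Let $b>1$. Call a function \emph{tipping} if $d>0$ everywhere, $c(z)\ge0$ for $z\le0$, and $q(z)\le0$ for $z\ge0$. Positive combinations of tipping functions are tipping, and $\mu_n$ is tipping by Lemma~\ref{lem:curv}. By~\eqref{eq:kink}, the condition on $c(0)$ follows from the condition on $q(1)$.

Suppose that $u$ is tipping. Then $F_nu$ is tipping by Lemma~\ref{lem:step}(1), because $\kappa_n(z)>0$ for $z\le-1$. For $v=Au$, Lemma~\ref{lem:step}(2) gives $q^v(z)\le-c(-z)\le0$ for $z\ge1$. It also gives
\[
c^v(-1)=c(0)+c(-2)\ge0,\qquad c^v(z)=c(z-1)\ge0\quad(z\le-2).
\]
Finally, $d^v(z)>0$ for $z\le0$, and $d^v(z)=d^v(-z)-q^v(z)>0$ for $z\ge1$. Thus $Au$ is tipping.

By~\eqref{eq:bellman}, every $u_n$ is tipping and $c_n(z)\ge\kappa_n(z)$ for $z\le0$. Hence for $n<N$ and $z\ge1$,
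\[
q_n(z)\le-\delta\theta\,c_{n+1}(-z)\le-\delta\theta\,\kappa_{n+1}(-z)<0.
\]
This bound does not involve $N$, so it also holds in the infinite game.

If $b=1$, then $\mu_n$ is affine and both operators preserve affine functions. Hence $d_n$ is a constant $D_n$, and
\begin{equation}\label{eq:bone}
D_n=\frac1n+\delta\Big(1+\frac{1-\theta}{n}\Big)D_{n+1},\qquad D_{N+1}=0.
\end{equation}
In particular, the bids are equal and positive.
\end{proof}

For the rest of this subsection let $b<1$. Constants depend only on $b$ and $\theta$, and $C$ may change from line to line. We regard $c_n$, $q_n$ and $\kappa_n$ as vectors indexed by $z\ge1$, equal to zero outside their domains, and we set $d_n=c_n=q_n=\kappa_n=0$ for $n>N$. For $i\in\{0,1,2\}$ and $1\le z\le n-i$, define
\[
K_n^ih(z)=(1-\theta)\mu_n(z+i)\,h(z+1)+\big(1-(1-\theta)\mu_n(z-i)\big)h(z-1),
\]
where the second term is dropped if $z=1$. Whenever $q_{n+1}\ge0$, parts 1 and 3 of Lemma~\ref{lem:step} turn~\eqref{eq:bellman} into
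\begin{align}
q_n&=\delta w_{n+1},&w_{n+1}&:=K_n^1q_{n+1}+\theta c_{n+1},\label{eq:q}\\
c_n&=s_n+\delta K_n^2c_{n+1}-\delta(1-\theta)\mu_n(1)\,q_{n+1}(1)\,e_1,&s_n&:=\kappa_n\cdot\big(1+\delta(1-\theta)d_{n+1}\big).\label{eq:c}
\end{align}
Here $e_1$ is the indicator of $z=1$, and the product defining $s_n$ is pointwise.

The negative term in~\eqref{eq:c} comes from~\eqref{eq:kink}, and it prevents a direct induction on signs when $\theta<1$. We control it with three lemmas. The first supplies a weight function that accounts for the states far from a tie.

\begin{lemma}\label{lem:lyap}
There are $\varepsilon>0$, $\rho<1$ and $n_1$ such that $\Psi_n(z)=\exp\big(\varepsilon n(e^{z/(\theta n)}-1)\big)$ satisfies
\[
K_n^i\Psi_{n+1}\le\rho\Psi_n\qquad\text{and}\qquad K_n^i\Psi_{n+1}^2\le\rho\Psi_n^2
\]
for all $n\ge n_1$ and $i\in\{0,1,2\}$. This remains true if the dropped term at $z=1$ is restored.
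\end{lemma}

We will use that $1\le\Psi_{n+1}\le\Psi_n$, that $\Psi_n(z+1)\ge e^{\varepsilon}\Psi_n(z)$, and that $\Psi_n(z)\to e^{\varepsilon z/\theta}$ for fixed $z\ge0$.

The second lemma gives bounds that are uniform in $\delta$ and $N$. Let $D_n$ be the central bid, namely $d_n(0)$ for odd $n$ and $d_n(1)$ for even $n$. Put
\[
\nu=(1-\theta)b,\qquad\Lambda_n=1+\max_{k>n}\delta^{k-n}D_k,
\]
and observe that $\delta\Lambda_{n+1}\le\Lambda_n$.

\begin{lemma}\label{lem:apriori}
For $n_1$ sufficiently large, suppose that $n\ge n_1$ and that $d_k>0$ and $q_k\ge0$ for $n\le k\le N$. Then for these $k$:
\begin{enumerate}
\item each of $s_k$, $q_k$ and $|c_k|$ is at most $C_0\Lambda_k\Psi_k^2/k^3$, for a constant $C_0$;
\item $D_k=b/k+\delta(1+\nu/k)D_{k+1}+O(\Lambda_k/k^3)$;
\item $\Lambda_k\le2(1+\delta D_{k+1})$.
\end{enumerate}
\end{lemma}

The third lemma is the main step. It solves the limit of~\eqref{eq:q} and~\eqref{eq:c} near a tie, where customers behave like fair coins. Let $\alpha=(1-\theta)/2$ and $\beta=(1+\theta)/2$. Let $Kh(z)=\alpha h(z+1)+\beta h(z-1)$, again without the second term at $z=1$. With $\eta=2\varepsilon/\theta$, Lemma~\ref{lem:lyap} implies that $Ke^{\eta z}\le\rho e^{\eta z}$.

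\begin{lemma}\label{lem:key}
Let $\theta<1$. Let $(c^t,q^t,s^t)_{t\ge0}$ be vectors indexed by $z\ge1$, bounded in absolute value by $Ce^{\eta z}$ uniformly in $t$, with $s^t\ge0$ and $q^t\ge0$. Put $w^t=Kq^t+\theta c^t$, and suppose that
\[
q^t=w^{t+1},\qquad c^t=s^t+Kc^{t+1}-\alpha q^{t+1}(1)e_1.
\]
Then $w^0(z)\ge\theta s^0(z)$ and $c^0(z)\ge s^0(z)-\sup_tq^t(1)$ for every $z\ge1$.
\end{lemma}

\begin{proof}
Let $\lambda$ be the shift, $(\lambda h)^t=h^{t+1}$. In the norm $\sup_{t,z}e^{-\eta z}|h^t(z)|$, the operator $\lambda K$ has norm at most $\rho$. Thus $G=\sum_{i\ge0}\lambda^iK^i$ and $H=G^2=\sum_{i\ge0}(i+1)\lambda^iK^i$ converge. The hypotheses give $c=G(s-\alpha\lambda q(1)e_1)$, $q=\lambda w$ and $w=\theta Gc$. Hence
\begin{equation}\label{eq:renewal}
w(z)=\theta\sum_{j\ge1}H(z,j)s(j)-\alpha\theta\lambda^2H(z,1)w(1).
\end{equation}

We compute the entries of $H$ as power series in $\lambda$. All the series below are analytic for $|\lambda|<1/\sqrt{4\alpha\beta}$, and $4\alpha\beta=1-\theta^2<1$. Their coefficients are therefore absolutely summable, and identities between them hold for the shift as well. Let
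\[
\gamma=\sqrt{\alpha/\beta},\qquad x=\lambda\sqrt{\alpha\beta},\qquad\omega=\sqrt{1-4x^2},\qquad\xi=\frac{1-\omega}{2x}.
\]
Let $B_i(k)$ be the number of $i$-step walks with steps $\pm1$ from $0$ to $k$, so that $\sum_iB_i(k)x^i=\xi^{|k|}/\omega$. By the reflection principle,
\[
K^i(z,j)=\gamma^{j-z}(\alpha\beta)^{i/2}\big(B_i(z-j)-B_i(z+j)\big).
\]
Since $\xi^{-1}-\xi=\omega/x$, we get $G(z,1)=\gamma^{1-z}\xi^z/x$ and $G(1,j)=\gamma^{j-1}\xi^j/x$. At $\lambda=1$ we have $\xi=\gamma$, so $\sum_iK^i(z,1)=1/\beta$. The bound on $c^0$ follows from the formula for $c$, because $\alpha<\beta$.

Next, $H=\frac{d}{d\lambda}(\lambda G)$ and $d\xi/dx=\xi/(x\omega)$. Therefore
\[
H(z,1)=\frac{\gamma^{1-z}z\xi^z}{x\omega},\qquad H(1,j)=\frac{\gamma^{j-1}j\xi^j}{x\omega},\qquad1+\alpha\theta\lambda^2H(1,1)=\frac{\omega+\theta}{2\beta\omega}.
\]
Solving~\eqref{eq:renewal} at $z=1$ and substituting back gives $w(z)=\theta\sum_jQ(z,j)s(j)$, where
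\[
Q(z,j)=H(z,j)-2zj\,\gamma^{j-z}\,\frac{\theta}{\omega+\theta}\,\frac{\xi^{z+j}}{\omega}.
\]
This sum converges absolutely, by the norm bound on $H$. The constant coefficient of $Q(z,j)$ is $1$ if $z=j$ and $0$ otherwise. It therefore suffices to show that all coefficients of $Q(z,j)$ are nonnegative.

Since $\omega=(1-\xi^2)/(1+\xi^2)$,
\[
\frac{\theta}{\omega+\theta}=\frac{\theta(1+\xi^2)}{(1+\theta)-(1-\theta)\xi^2}=\sum_{k\ge0}p_k\xi^{2k},\qquad p_k\ge0,\quad\sum_kp_k=1.
\]
So the coefficient of $\lambda^i$ in $Q(z,j)$ is $\gamma^{j-z}(\alpha\beta)^{i/2}$ times
\begin{multline*}
(i+1)\big(B_i(z-j)-B_i(z+j)\big)-2zj\sum_kp_kB_i(z+j+2k)\\
\ge(i+1)B_i(z-j)-(i+1+2zj)B_i(z+j).
\end{multline*}
If $B_i(z+j)=0$ we are done. Otherwise let $k$ range over $|z-j|+1,|z-j|+3,\dots,z+j-1$. These numbers sum to $zj$, and so
\[
\frac{B_i(z-j)}{B_i(z+j)}=\prod_k\frac{B_i(k-1)}{B_i(k+1)}=\prod_k\frac{i+1+k}{i+1-k}\ge1+\sum_k\frac{2k}{i+1}=1+\frac{2zj}{i+1}.\qedhere
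\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eq}, part 3]
If $d_{n+1}>0$ and $q_{n+1}\ge0$, then Lemma~\ref{lem:step} gives $d_n(z)>0$ for $z\ge0$. If also $q_n\ge0$, then $d_n(-z)=d_n(z)+q_n(z)>0$. Thus positivity of the bids follows inductively from $q\ge0$.

When $\theta=1$, the negative term in~\eqref{eq:c} vanishes. Induction gives $c_n\ge\kappa_n$ and $q_n\ge\delta\kappa_{n+1}$, as required.

Now let $\theta<1$. Fix an integer $L$ with $(1-\theta)\sigma L/2>C_0e^\eta$. Consider the statement
\[
\mathcal P(n):\qquad d_n>0,\qquad q_n\ge0,\qquad c_n(z)\ge0\ \text{ for }z\ge L,\qquad w_n\ge\tfrac{\theta}{2}s_n.
\]
We claim that there is an $n_0$, independent of $\delta$ and $N$, such that $\mathcal P(n)$ holds for $n_0\le n\le N$. By~\eqref{eq:q}, this gives $q_n(z)\ge\delta\theta\kappa_{n+1}(z)/2>0$ for $n_0\le n<N$ and all positive $z\in Z_{n-1}$. That proves the theorem, including in the infinite game.

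Suppose the claim is false. Then there is a sequence of triples $(\delta,N,n)$ with $n\to\infty$ in which $n\le N$ is the largest index at which $\mathcal P$ fails. By $\mathcal P(n+1)$, or trivially if $n=N$, we have $q_n\ge0$ and $d_n>0$. For $z>L$, \eqref{eq:c} gives $c_n(z)\ge s_n(z)\ge0$, and hence $w_n(z)\ge\theta s_n(z)$. So the failure must be that $c_n(L)<0$, or that $w_n(z)<\theta s_n(z)/2$ for some $z\le L$. In either case the argument has the parity of $n$.

Lemma~\ref{lem:apriori} applies from round $n$ onward. Since $\delta^t\Lambda_{n+t}\le\Lambda_n$, we can pass to a subsequence on which the parity of $n$ is constant and the pointwise limits
\[
(c^t,q^t,s^t)=\lim\frac{\delta^tn^3}{\Lambda_n}\,(c_{n+t},q_{n+t},s_{n+t})
\]
exist for all $t\ge0$. They are bounded by $C_0e^{\eta z}$. By~\eqref{eq:q} and~\eqref{eq:c} they satisfy the hypotheses of Lemma~\ref{lem:key}, and $w^0=\lim n^3w_n/\Lambda_n$.

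Fix $z\ge1$ with the parity of $n$. By Lemma~\ref{lem:apriori}(1), $\delta d_{n+1}(z)=\delta D_{n+1}+o(\Lambda_n)$. Lemmas~\ref{lem:curv} and~\ref{lem:apriori}(3) then give $s^0(z)\ge(1-\theta)\sigma z/2>0$. By Lemma~\ref{lem:key},
\[
w^0(z)\ge\theta s^0(z)>\tfrac\theta2s^0(z),\qquad c^0(z)\ge\tfrac12(1-\theta)\sigma z-C_0e^\eta.
\]
The last expression is positive at $z=L$. So neither failure can occur far along the subsequence, a contradiction.
\end{proof}

\subsection{Change in the Market Share}\label{sec:share}

Theorem~\ref{thm:eq} makes $|z_n|$ an explicit Markov chain, from which we obtain the long-run market structure.

\begin{theorem}\label{thm:share}
In every equilibrium of the infinite game, the following hold.
\begin{enumerate}
\item When $b>1$, almost surely one firm receives all but finitely many units, and the other firm's market share is $O(n^{-b})$. The probability that the initial leader is ever caught is at most $(1+\theta)^{-|m_1-m_2|}$.
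\item When $b<1$, almost surely $|z_n|=O(\log n)$, so both market shares are $\frac12+O(\log n/n)$.
\end{enumerate}
\end{theorem}

The allocation rule matters here. In~\cite{dong}, a coin decides between two firms that both accept the posted price. If every sale were resolved this way, each firm would hold at least a fraction $\theta/2$ of the data in the long run. Once the firms can outbid each other, this protection for the laggard disappears when $b>1$.

\subsection{The Seller's Revenue}\label{sec:price}

The total discounted revenue of the industry is $\Gamma=\sum_{n=m}^N\delta^{n-m}$. The \emph{seller's share} is the expected sum of all payments, discounted to round $m$ and divided by $\Gamma$. We study patient firms with long horizons by letting $\Gamma\to\infty$, with $\delta$ and $N$ otherwise arbitrary.

\begin{theorem}\label{thm:price}
Fix $b$, $\theta$, $m_1$ and $m_2$, and let $\Gamma\to\infty$.
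\begin{enumerate}
\item When $b\le1$, the seller's share converges to $\dfrac{\theta b}{1-(1-\theta)b}$.
\item When $b>1$, its limit superior is at most $\dfrac2\theta(1+\theta)^{1-|m_1-m_2|}$.
\end{enumerate}
\end{theorem}

Below the threshold, fiercer competition helps the seller, and the initial lead is irrelevant. At $b=1$ the seller takes essentially all of the revenue, even if it supplies only a small fraction of the data. The bound in part 2 does not depend on $b$. Hence, when one firm starts well ahead, an arbitrarily small increase in $b$ past $1$ moves nearly all of the revenue from the seller to that firm.

\subsection{Consumer Welfare in Equilibrium}\label{sec:welfare}

As in~\cite{dong}, consumer welfare is one minus the error weighted by market share.

\begin{definition}
When the firms hold $x$ and $y$ units, the \emph{consumer error} is
\[
\err(x,y)=\frac{x^b}{x^b+y^b}\,x^{-r}+\frac{y^b}{x^b+y^b}\,y^{-r}=\frac{x^{b-r}+y^{b-r}}{x^b+y^b}.
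\]
Let $\err_n$ be its equilibrium value in round $n$, and let $\err_n^*$ be its minimum over integers $x,y\ge1$ with $x+y=n$.
\end{definition}

\begin{theorem}\label{thm:welfare}
Let $b\ne1$. In every equilibrium of the infinite game, almost surely,
\[
\frac{\err_n}{\err_n^*}\longrightarrow\begin{cases}2^r&\text{if }r<b<1,\\1&\text{otherwise.}\end{cases}
\]
\end{theorem}

In the long run consumers benefit from concentration exactly when $a>1$, while the market concentrates when $a>1/r$. Between these two thresholds the data is inefficiently divided.\footnote{Theorem~4 of~\cite{dong} states that consumers always prefer the leader to receive new data. This does not hold for all parameters. For $a=1$ and $r=1/2$ the consumer error is $2/(\sqrt x+\sqrt y)$, which falls more when the laggard receives the data. We do not use that theorem.}

\section{Extensions and Robustness}\label{sec:ext}

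\paragraph{Mandated Data Sharing} The proof of Theorem~\ref{thm:eq}(1) uses only that $f$ is strictly increasing, symmetric, and strictly concave on $[0,1]$. Suppose that each firm may also train on a fraction $\tau<1$ of its rival's data. Then $f(\zeta)$ is replaced by $f(\frac{1-\tau}{1+\tau}\zeta)$, which has the same properties when $b>1$. Such a rule caps the leader's market share, but the leader still wins the auctions.

\paragraph{Many Firms} Suppose that there are $M\ge3$ firms with holdings $x_i\ge1$ and shares $x_i^b/\sum_jx_j^b$. A loser now cares about who wins, so dominant bids need not exist. We therefore use first-price auctions, as in~\cite{paesleme}. Let $U_i(j)$ be the continuation payoff of Firm $i$ if Firm $j$ gets the current unit. A winner $i$ and a price $\pi$ form a \emph{stable outcome} if, for some runner-up $l\ne i$,
\begin{enumerate}
\item[(a)] no firm wants to outbid the winner: $\pi\ge U_j(j)-U_j(i)$ for all $j\ne i$;
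\item[(b)] the runner-up bids no more than the unit could be worth to it: $\pi\le\max_k\{U_l(l)-U_l(k)\}$;
\item[(c)] the winner does not prefer to withdraw: $\pi\le U_i(i)-U_i(l)$.
\end{enumerate}
With two firms and positive bids this gives the second-price outcome used above. An equilibrium selects a stable outcome at every history by backward induction.

\begin{theorem}\label{thm:many}
Let $M\ge3$, $b>1$ and $\theta=1$. For every $\delta\in(0,1]$ and every finite horizon, an equilibrium exists and the equilibrium payoffs are unique. In every equilibrium a single firm, initially one of the largest, buys every unit.
\end{theorem}

\section{Future Directions}

Our proof gives no explicit value for $n_0$, and we do not know whether the restriction $n\ge n_0$ is needed when $\theta<1$. For three or more firms, we have treated neither customer feedback nor the case $b<1$. In the infinite game we have studied limits of finite-horizon equilibria. Patient firms may have other equilibria, including collusive ones, which our results do not cover. Finally, Theorem~\ref{thm:price} gives the seller a strong reason to resist tipping. It would be interesting to know whether a seller who can favor the weaker bidder, but cannot commit to future rules, keeps both firms in the market when $b>1$.

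\begin{thebibliography}{99}\small
\bibitem{agarwal} A.~Agarwal, M.~Dahleh, T.~Horel and M.~Rui. Towards data auctions with externalities. \emph{Games and Economic Behavior}, 2024.
\bibitem{ahunbay} M.~\c{S}.~Ahunbay, B.~Lucier and A.~Vetta. Two-buyer sequential multiunit auctions with no overbidding. arXiv:2006.03142, 2020.
\bibitem{aridor} G.~Aridor, Y.~Mansour, A.~Slivkins and Z.~S.~Wu. Competing bandits: The perils of exploration under competition. arXiv:2007.10144, 2020.
\bibitem{bhv} C.~Budd, C.~Harris and J.~Vickers. A model of the evolution of duopoly: Does the asymmetry between firms tend to increase or decrease? \emph{Review of Economic Studies}, 60, 1993.
\bibitem{cabral} L.~Cabral and M.~Riordan. The learning curve, market dominance, and predatory pricing. \emph{Econometrica}, 62, 1994.
\bibitem{davis} B.~Davis. Reinforced random walk. \emph{Probability Theory and Related Fields}, 84, 1990.
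\bibitem{dong} J.~Dong, H.~Elzayn, S.~Jabbari, M.~Kearns and Z.~Schutzman. Equilibrium characterization for data acquisition games. In \emph{IJCAI}, 2019. arXiv:1905.08909.
\bibitem{drinea} E.~Drinea, A.~Frieze and M.~Mitzenmacher. Balls and bins models with feedback. In \emph{SODA}, 2002.
\bibitem{gale} I.~Gale and M.~Stegeman. Sequential auctions of endogenously valued objects. \emph{Games and Economic Behavior}, 36, 2001.
\bibitem{hagiu} A.~Hagiu and J.~Wright. Data-enabled learning, network effects, and competitive advantage. \emph{RAND Journal of Economics}, 54, 2023.
\bibitem{halaburda} H.~Halaburda, S.~Markovich and Y.~Yehezkel. When does quality beat data? Gaining momentum in dynamic platform competition. Working paper, 2026.
\bibitem{hossain} S.~Hossain and Y.~Chen. Equilibrium of data markets with externality. arXiv:2302.08012, 2023.
\bibitem{krishna} K.~Krishna. Auctions with endogenous valuations: The persistence of monopoly revisited. \emph{American Economic Review}, 83, 1993.
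\bibitem{paesleme} R.~Paes Leme, V.~Syrgkanis and \'E.~Tardos. Sequential auctions and externalities. In \emph{SODA}, 2012.
\bibitem{prufer} J.~Pr\"ufer and C.~Schottm\"uller. Competing with big data. \emph{Journal of Industrial Economics}, 69, 2021.
\bibitem{vickers} J.~Vickers. The evolution of market structure when there is a sequence of innovations. \emph{Journal of Industrial Economics}, 35, 1986.
\end{thebibliography}

\appendix
\section{Omitted Proofs}\label{sec:omitted}

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
With $\zeta=\tanh y$ we have $f(\zeta)=(1+\tanh by)/2$, and so $f'(\zeta)=\frac b2\cosh^2y/\cosh^2by$. The derivative of $\log f'$ with respect to $y$ is $2(\tanh y-b\tanh by)$, which has the sign of $1-b$ for $y>0$. This gives the shape of $f$ and the sign of $\kappa_n(z)$ for $z\ge2$. For $z=1$, use $\kappa_n(1)=(f(3/n)-f(0))-3(f(1/n)-f(0))$.

The two asymptotic statements follow from
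\[
f(\zeta)=\tfrac12+\tfrac b2\zeta+\tfrac{b(1-b^2)}6\zeta^3+O(\zeta^5).
\]
Moreover $|f''(\zeta)|\le C|\zeta|$ for $|\zeta|\le1/2$, so $|\kappa_n(z)|\le C(z+2)/n^3$ if $z+2\le n/2$. Otherwise $z\ge n/6$, and we use $|\kappa_n(z)|\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
(1) By definition, $d^v(z)=d(z-1)+\mu_n(z+1)d(z+1)-\mu_n(z-1)d(z-1)$, which is the first formula. The second follows from the first and $\mu_n(-z)=1-\mu_n(z)$. The first formula also gives
\[
c^v(z)=\mu_n(z+2)d(z+2)+(1-2\mu_n(z))d(z)-(1-\mu_n(z-2))d(z-2).
\]
Substituting $d(z\pm2)=d(z)\pm c(z\pm1)$ gives the third.

(2) For $z\ge0$ we have $v(-z)=u(-z-1)$ and $v(z)=u(z-1)-q(z)$. Hence $d^v(0)=d(-1)-q(1)=d(1)$. For $z\ge1$ we get $d^v(-z)=d(-z-1)$ and
\[
d^v(z)=d(z-1)+q(z-1)-q(z+1)=d(1-z)-q(z+1).
\]
Subtracting gives $q^v(z)$.

(3) For $z\ge0$ we have $v(z)=u(z-1)$ and $v(-z)=u(-z-1)+q(z)$. Again $d^v(0)=d(-1)-q(1)=d(1)$. For $z\ge1$ we get $d^v(z)=d(z-1)$ and
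\[
d^v(-z)=d(-z-1)-q(z+1)+q(z-1)=d(z+1)+q(z-1).
\]
Subtracting gives $q^v(z)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lyap}]
Let $\psi(\zeta)=e^{\zeta/\theta}-1$ and $\zeta=z/n$. The function $(n,z)\mapsto n\psi(z/n)$ has second derivatives of order $1/n$ when $z/n$ is bounded. Its increments from $(n,z)$ to $(n+1,z\pm1)$ are therefore
\[
I_\pm=\psi(\zeta)+\psi'(\zeta)(\pm1-\zeta)+O(1/n),
\]
which are uniformly bounded. By uniform continuity of $f$, the two coefficients of $K_n^i$ are $p+o(1)$ and $1-p+o(1)$, uniformly in $z$, where $p=(1-\theta)f(\zeta)$. Convexity gives $f(\zeta)\le(1+\zeta)/2$, so $2p-1-\zeta\le-\theta$. Thus
\[
pI_++(1-p)I_-\le\psi(\zeta)-\theta\psi'(\zeta)+O(1/n)=-1+O(1/n).
\]
For $k\in\{1,2\}$ and $\varepsilon\le1$, it follows that $K_n^i\Psi_{n+1}^k/\Psi_n^k\le1-k\varepsilon+C\varepsilon^2+o(1)$. Choose $\varepsilon$ small and then $n_1$ large.
\end{proof}

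\begin{proof}[Proof of Lemma~\ref{lem:apriori}]
(1) We first show, by backward induction on $k$, that
\[
\delta d_{k+1}(z)\le\Lambda_k\Psi_{k+1}(z)/(1-\rho)\qquad(z\ge0).
\]
This is trivial for $k=N$, and for $z\le1$ it follows from $\delta D_{k+1}\le\Lambda_k$. For $z\ge2$, Lemma~\ref{lem:step} gives $d_{k+1}\le1+\delta K_{k+1}^1d_{k+2}$. So the left side is at most $1+\rho\,\delta\Lambda_{k+1}\Psi_{k+1}(z)/(1-\rho)$, which completes the induction. Since $\kappa_k(z)\le Cz^3/k^3\le C\Psi_k(z)/k^3$, we conclude that $0\le s_k\le C\Lambda_k\Psi_k^2/k^3$.

Now suppose that vectors $y_k$ satisfy $y_{N+1}=0$ and $y_k\le C'\Lambda_k\Psi_k^2/k^3+\delta K_k^iy_{k+1}$. Then Lemma~\ref{lem:lyap} and backward induction give $y_k\le C'\Lambda_k\Psi_k^2/((1-\rho)k^3)$. We apply this three times.
\begin{itemize}
\item Take $y=c$ in~\eqref{eq:c}, whose last term is nonpositive.
\item Take $y=q$ in~\eqref{eq:q}, using the upper bound on $c$.
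\item Take $y=-c$ in~\eqref{eq:c}, using $s_k\ge0$ and the bound on $q$.
\end{itemize}

(2) By Lemma~\ref{lem:step}, for odd and even $k$ respectively,
\begin{align*}
D_k&=2\mu_k(1)-1+\delta(1-\theta)\mu_k(1)\big(2D_{k+1}+q_{k+1}(1)\big)+\delta\theta D_{k+1},\\
D_k&=\mu_k(2)-\tfrac12+\delta(1-\theta)\Big(\mu_k(2)\big(D_{k+1}+c_{k+1}(1)\big)+\tfrac12D_{k+1}\Big)+\delta\theta D_{k+1}.
\end{align*}
Now apply Lemma~\ref{lem:curv}, part (1), and $\delta D_{k+1}\le\Lambda_k$.

(3) By part (2), $\delta^{j-k}D_j\ge\delta^{j+1-k}D_{j+1}-C\Lambda_k/j^3$ for $j>k$. Summing gives $\delta D_{k+1}\ge\delta^{l-k}D_l-C\Lambda_k/k^2$ for every $l>k$. Hence $1+\delta D_{k+1}\ge\Lambda_k(1-C/k^2)$, which suffices when $n_1$ is large.
\end{proof}

In the next two proofs, constants may also depend on $m_1$ and $m_2$, but not on $\delta$ or $N$.

\begin{proof}[Proof of Theorem~\ref{thm:share}]
The estimates below also hold for finite $N$, which we will need for Theorem~\ref{thm:price}.

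(1) Let $b>1$, let $n+1<N$, and put $V_n=(1+\theta)^{-|z_n|}$. If $z_n\ne0$, then $|z_n|$ increases with probability at least $(1+\theta)/2$. If $z_n=0$, it increases with probability one. In both cases
\begin{equation}\label{eq:super}
\E[V_{n+1}\mid z_n]\le(1-\theta^2/2)V_n.
\end{equation}
By optional stopping, a lead of $z\ge0$ is erased before round $N$ with probability at most $(1+\theta)^{-z}$.

Let $Y_n$ be the smaller of the two holdings. By convexity of $x^b$, the smaller market share is at most $\frac12(2Y_n/n)^b$. We claim that for every integer $k\ge1$,
\begin{equation}\label{eq:moments}
\sup_n\E Y_n^k\le C_k.
\end{equation}
We prove this even when two prespecified units, one of them unit $N$ if $N$ is finite, are allocated arbitrarily. The constant does not depend on which units they are.

Let $\Phi_n=Y_n(Y_n+1)\cdots(Y_n+k-1)$. An increase in $Y_n$ multiplies $\Phi_n$ by $1+k/Y_n$, so each exceptional unit costs a factor of at most $k+1$. At any other unit, $Y_n$ increases only if a customer picks the laggard. Hence
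\[
\E\Phi_{n+1}\le\E\Phi_n+\frac{k(1-\theta)}n\,\E\big[\Phi_n(2Y_n/n)^{b-1}\big].
\]
Since $2Y_n\le n$, this gives $\E\Phi_n=O(n^{k(1-\theta)})$. As $k$ is arbitrary, $\Pr[Y_n>n^{1-\theta/2}]$ decays faster than every power of $n$. Splitting the last expectation on this event gives
\[
\E\Phi_{n+1}\le\big(1+O(n^{-1-\theta(b-1)/2})\big)\E\Phi_n+O(n^{-2}),
\]
which proves~\eqref{eq:moments}. The sequence $Y_n$ is nondecreasing, so in the infinite game it is almost surely eventually constant. Part 1 follows.

(2) Let $b<1$, and assume without loss of generality that $n_0\ge n_1$. For $n_0\le n<N-1$, the transitions of $|z_n|$ from positive states are given by $K_n^0$ with the term at $z=1$ restored. From $0$ the chain moves to $1$. By Lemma~\ref{lem:lyap}, $\E\Psi_{n+1}^2(|z_{n+1}|)\le\rho\,\E\Psi_n^2(|z_n|)+C$. Therefore
\begin{equation}\label{eq:tight}
\E e^{2\varepsilon|z_n|}\le\E\Psi_n^2(|z_n|)\le C\qquad(n<N).
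\end{equation}
Markov's inequality and the Borel--Cantelli lemma show that, almost surely, $|z_n|\le\varepsilon^{-1}\log n$ for all large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
We use the following fact. If $a_k$ is bounded and $a_k\to a_\infty$, both uniformly in $\delta$ and $N$, then $\Gamma^{-1}\sum_{k=m}^N\delta^{k-m}a_k\to a_\infty$ as $\Gamma\to\infty$. This holds because each weight is at most $1/\Gamma$.

(1) Let $b<1$, and enlarge $n_0$ as needed so that it is large and exceeds $m$. For $n\ge n_0$, the price of unit $n$ is the lower bid, $d_n(|z_{n-1}|)$. By Lemma~\ref{lem:apriori}(1) and the geometric growth of $\Psi_n$,
\[
|d_n(z)-D_n|\le\sum_{1\le j<z}|c_n(j)|\le C\Lambda_n\Psi_n^2(z)/n^3.
\]
By~\eqref{eq:tight}, the expected price is $D_n+O(\Lambda_n/n^3)$. Parts (2) and (3) of Lemma~\ref{lem:apriori} give
\[
D_n=\frac bn\big(1+O(n^{-2})\big)+\delta\Big(1+\frac\nu n+O(n^{-3})\Big)D_{n+1},
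\]
and hence also $\Lambda_n=O(nD_n)$. Unrolling this recursion shows that both $D_n$ and the expected price equal
\begin{equation}\label{eq:price}
\big(1+O(1/n)\big)\sum_{k=n}^N\delta^{k-n}\,\frac bk\Big(\frac kn\Big)^{\nu}.
\end{equation}
Each unit is auctioned with probability $\theta$, independently of the state. So the seller's revenue from units $n\ge n_0$ is $\sum_k\delta^{k-m}a_k$, where
\[
a_k=\theta b\,k^{\nu-1}\sum_{n=n_0}^k\big(1+O(1/n)\big)n^{-\nu}\longrightarrow\frac{\theta b}{1-\nu}.
\]

It remains to bound the finitely many earlier prices. Write $\operatorname{osc}u=\max u-\min u$. By Lemma~\ref{lem:apriori}(1), $\operatorname{osc}u_{n_0}=O(D_{n_0}+\Lambda_{n_0})=O(D_{n_0})$. This is $o(\Gamma)$ by~\eqref{eq:price}, since $\nu<1$. By~\eqref{eq:bellman}, $\operatorname{osc}u_n\le1+3\operatorname{osc}u_{n+1}$. Thus all earlier bids are $o(\Gamma)$ in absolute value, and the result follows.

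When $b=1$, \eqref{eq:price} follows for every $n$ directly from~\eqref{eq:bone}, and the same computation applies.

(2) Let $b>1$. Values are nonnegative, so the price of unit $n$ is
\[
d_n(-|z_{n-1}|)\le u_n(1-|z_{n-1}|).
\]
Consider the process in which unit $n$ is handed to the laggard (to Firm 1 at a tie) and all other units follow the equilibrium. Payments are nonnegative, so the right side is at most that firm's expected discounted market share in this process, given $z_{n-1}$.

The probability that this firm is ever strictly ahead from round $n$ onward is at most $(1+\theta)^{1-|z_{n-1}|}=(1+\theta)V_{n-1}$. If it never is, it has the smaller market share in every round $k\ge n$. By~\eqref{eq:moments}, the smaller share in round $k$ has expectation at most $Ck^{-b}$. Summing over $n$, the seller's revenue is at most
\[
\theta(1+\theta)\,\Gamma\sum_{n=m+1}^N\E V_{n-1}+C\sum_{k=m}^N\delta^{k-m}k^{1-b}.
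\]
By~\eqref{eq:super}, the first term is at most $\frac2\theta(1+\theta)^{1-|m_1-m_2|}\Gamma$. The second is $o(\Gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:welfare}]
Suppose that $b\le r$. Then $x^{b-r}$ is convex and $x^b$ is concave. Along $x+y=n$, the equal split therefore minimizes the numerator of $\err(x,y)$ and maximizes its denominator. So $\err_n^*\sim2^rn^{-r}$.

Suppose that $b>r$. We always have $\err(x,y)\ge n^{-r}$, and $\err(n-y,y)\sim n^{-r}$ for every fixed $y$. So $\err_n^*\sim n^{-r}$.

By Theorem~\ref{thm:share}, $\err_n\sim2^rn^{-r}$ when $b<1$. When $b>1\ge r$, the smaller holding is eventually constant, so $\err_n\sim n^{-r}$. Comparing these expressions proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Let $g(y)=y^b$ and $\Delta(y)=g(y+1)-g(y)$, which is strictly increasing. For a state $x$, let $S(x)=\sum_ig(x_i)$ and $\mu_i(x)=g(x_i)/S(x)$. In this proof $e_i$ is the $i$th unit vector, and the firms are labeled so that $x_1\ge x_2\ge x_j$ for $j\ge3$. Define
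\[
h_j(x)=\mu_j(x+e_j)-\mu_j(x+e_1).
\]
We first prove three inequalities.

\medskip\noindent\textbf{(A)} \emph{For $j\ge2$, $h_j(x)\le h_2(x)$.}

We have $h_j(x)=\frac{g(x_j)+\Delta(x_j)}{S+\Delta(x_j)}-\frac{g(x_j)}{S+\Delta(x_1)}$, where $S=S(x)$. With $S$ and $\Delta(x_1)$ held fixed, this expression is nondecreasing in each of $g(x_j)\le S$ and $\Delta(x_j)\le\Delta(x_1)$.

\medskip\noindent\textbf{(B)} \emph{If $x_1>x_2$ and $t\ge1$, then $h_2(x+e_2+(t-1)e_1)\ge h_2(x+te_1)$.}

Let $P=x_1+x_2+t+1\ge2x_2+3$. Put $J(y)=g(y)+g(P-y)+\sum_{j\ge3}g(x_j)$ and $\varphi=g/J$. The claim is that $\varphi(x_2+2)-\varphi(x_2+1)\ge\varphi(x_2+1)-\varphi(x_2)$. Differentiating $g=\varphi J$ twice gives
\[
J\varphi''=(1-\varphi)g''(y)-\varphi\,g''(P-y)+2\varphi'\big(g'(P-y)-g'(y)\big).
\]
This is nonnegative for $y\le P/2$, because $\varphi'\ge0$, $1-\varphi\ge g(P-y)/J$, and $g''/g$ is decreasing. That proves the claim if $P\ge2x_2+4$. If $P=2x_2+3$, then convexity of $g$ gives $\varphi(x_2+2)+\varphi(x_2+1)\ge2\varphi(P/2)$. Hence
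\[
\varphi(x_2+2)-\varphi(x_2+1)\ge2\big(\varphi(P/2)-\varphi(x_2+1)\big)\ge\varphi(x_2+1)-\varphi(x_2).
\]

\medskip\noindent\textbf{(C)} \emph{If $x_j<x_2$ and $t\ge1$, then $X=x+(t+1)e_1$ and $X'=x+e_j+te_1$ satisfy}
\[
\mu_2(X')+t\,h_2(X'-e_1)\ge\mu_2(X)+t\,h_2(X-e_1).
\]

Let $\bar X=X+e_2-e_1$ and $\bar X'=X'+e_2-e_1$. The claim is that $t\bar E\ge(t-1)E$, where
\begin{align*}
E&=\mu_2(X')-\mu_2(X)=\frac{g(x_2)\big(\Delta(x_1+t)-\Delta(x_j)\big)}{S(X)S(X')},\\
\bar E&=\mu_2(\bar X')-\mu_2(\bar X)=\frac{g(x_2+1)\big(\Delta(x_1+t-1)-\Delta(x_j)\big)}{S(\bar X)S(\bar X')}.
\end{align*}
Both are positive, so we may assume that $t\ge2$. Put $y=x_2$ and $\ell=x_1+t-1-y\ge t-1$. Since $S(\bar X)\le S(X)$, $S(\bar X')\le S(X')$ and $\Delta(x_j)\le\Delta(y)$,
\[
\frac E{\bar E}\le\Big(1+\frac1y\Big)^{-b}\,\frac{\Delta(y+\ell+1)-\Delta(y)}{\Delta(y+\ell)-\Delta(y)}.
\]
Now $\Delta(y+\ell)-\Delta(y)=\ell\,b(b-1)\int_0^1\!\int_0^1(y+\ell v+v')^{b-2}\,dv\,dv'$. Replacing $\ell$ by $\ell+1$ multiplies the integrand by at most $(1+1/y)^b$. Thus $E/\bar E\le(\ell+1)/\ell\le t/(t-1)$.

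\medskip\noindent\textbf{The induction.} We show, by induction on the number $T$ of remaining units, that an equilibrium exists and that the payoffs $u_i(x)$ and the seller's revenue $R(x)$ are unique. They are then symmetric under relabeling of the firms. We also show that, for every labeling as above,
\begin{enumerate}
\item[(i)] $u_i(x)=\sum_{t=0}^T\delta^t\mu_i(x+te_1)$ for $i\ne1$;
\item[(ii)] $R(x)\ge\sum_{t=1}^Tt\,\delta^th_2(x+(t-1)e_1)$, with equality if $x_1>x_2$.
\end{enumerate}
The case $T=0$ is trivial. Assume the statement for $T$, and consider an auction at state $x$ that is followed by $T$ more units. Then $U_i(j)=u_i(x+e_j)$.

For $j\ne1$, let $\pi_j=U_j(j)-U_j(1)$. We claim that
\begin{equation}\label{eq:pi}
\pi_j\ge\sum_{t=0}^T\delta^th_j(x+te_1)>0,\qquad\text{with equality in the first step if }x_j<x_1.
\end{equation}
If $x_j<x_1$, this follows from (i). Suppose that $x_j=x_1$. In any stable outcome, each firm gets at least its continuation payoff from some rival winning. Iterating, it gets at least its discounted share along some path on which it wins nothing. By convexity of $g$, the worst such path gives every unit to its largest rival. Applying this to Firm $j$ at $x+e_j$ proves~\eqref{eq:pi}.

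Moreover, $U_j(k)\ge U_j(1)$ for every $k$. For $k=j$ this is~\eqref{eq:pi}. For $k\ne j$ it follows from (i) if $x_k<x_1$, and from symmetry if $x_k=x_1$. So $\pi_j=\max_k\{U_j(j)-U_j(k)\}$.

Next we claim that
\begin{equation}\label{eq:joint}
U_1(1)-U_1(j)>\pi_j\qquad\text{whenever }x_j<x_1.
\end{equation}
Total earnings are constant. So it suffices to show that the seller and the firms other than $1$ and $j$ together receive strictly more at $x+e_j$ than at $x+e_1$. By (i), each of these firms receives strictly more in every term $t\ge0$, and there is at least one such firm. If $x_j=x_2$, relabel so that $j=2$. Then the seller receives weakly more, by (ii) and (B). If $x_j<x_2$, then the seller and Firm 2 together receive strictly more, by (ii), (C) and the term $t=0$. This proves~\eqref{eq:joint}.

If a firm with $x_j<x_1$ won at price $\pi$, then (c) would give $\pi\le\pi_j$, while (a) and~\eqref{eq:joint} would give $\pi>\pi_j$. So the winner is a largest firm, say Firm 1. By (a) and (b), the price is $\max_{j\ne1}\pi_j$. This equals $\pi_2$, by (A), \eqref{eq:pi} and symmetry among tied firms.

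This outcome is stable with $l=2$. Indeed, (c) follows from~\eqref{eq:joint} if $x_2<x_1$, and it holds with equality, by symmetry, if $x_2=x_1$. In the latter case the winner gets the same payoff as a tied loser, so the payoffs do not depend on which largest firm wins. This proves existence, uniqueness and (i) for $T+1$.

Finally, the seller's revenue is $\delta(\pi_2+R(x+e_1))$. Combining~\eqref{eq:pi} with (ii) at $x+e_1$ gives (ii) for $T+1$, and completes the induction. The first winner becomes the unique largest firm, and so it wins every later unit.
\end{proof}

\end{document}
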